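# RANK-ONE RECOVERY AND GLOBAL SUM SECRECY RATE MAXIMIZATION FOR FULL-DUPLEX TWO-WAY RELAY NETWORKS WITH ONE SINGLE-ANTENNA EAVESDROPPER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider two nodes that exchange confidential messages through a full-duplex amplify-and-forward relay, which also emits artificial noise (AN) under a total power budget. One single-antenna eavesdropper listens, and there are no direct links. Li and Han recover a stationary solution of the sum secrecy rate maximization (SSRM) problem from its semidefinite relaxation (SDR), provided that an auxiliary program returns nonzero AN. We remove both the condition and the auxiliary program. For all channels, every stationary point of the SDR yields a rank-one stationary solution with the same received signal and noise powers. For almost all channels with at least three transmit dimensions, the point already has rank one after an explicit projection. We also compute an $\epsilon$-globally optimal design from $O(1/\epsilon)$ convex programs of bounded size and, for rational data, an exact optimum in polynomial time. With two eavesdroppers the SDR can fail to be tight, but a closed-form rounding loses at most two bits for any number of them.

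**Index Terms**— physical-layer security, two-way relay, semidefinite relaxation, global optimization

## 1. INTRODUCTION

A multiantenna relay can protect the messages it forwards by mixing them with artificial noise (AN) [3]. Choosing the amplify-and-forward (AF) matrix together with the AN covariance is a nonconvex problem, usually treated by semidefinite relaxation (SDR). For two-way relaying without an eavesdropper, exact SDRs appear in [4, 5], where only a few quadratic forms have to be preserved. Secure one-way relaying is treated in [6]. The work [7] globally optimizes a secure cognitive two-way relay by monotonic optimization, at a high computational cost.

Closest to this paper is the sum secrecy rate maximization (SSRM) study of Li and Han [1]. They apply difference-of-concave (DC) iterations to the SDR and then solve an auxiliary semidefinite program at a limit point. Their Theorem 1 gives a Karush–Kuhn–Tucker (KKT) solution of the SSRM problem *if* that program returns a nonzero AN covariance. The journal sequel [2] has no such condition, but its conclusion is rank *two*, implemented by an Alamouti code. It also fixes the relay's receive filter, while allowing direct links to the eavesdropper. Neither paper guarantees global optimality.

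In this work we keep the model of [1]: an unrestricted AF matrix, a total power budget, one single-antenna eavesdropper and no direct links. Our contributions are the following. 1) Every stationary point of the SDR gives a rank-one KKT solution, for all channels (Theorem 1). Counting constraints gives only rank two here. The proof rests instead on the phase of a product of three channel inner products. 2) Every feasible point of the SDR is dominated by a rank-one design, so tightness extends to other design criteria (Theorem 2). 3) The SSRM problem can be solved globally in polynomial time (Theorem 3). 4) Tightness can fail with a second eavesdropper, but the gap never exceeds two bits (Theorem 4 and Example 2).

## 2. SYSTEM MODEL AND PROBLEM FORMULATION

Alice and Bob transmit with powers $p_A,p_B$ over channels $h_{AR},h_{BR}\in\mathbb C^M$ to a relay with noise variance $\sigma_R^2>0$. The relay applies an AF matrix $W\in\mathbb C^{N\times M}$ and adds AN of covariance $Q\succeq0$. Its channels to Alice, Bob and the eavesdropper Eve are $h_A,h_B,h_E\in\mathbb C^N$. The constant $c_i>0$ collects the thermal noise and any residual self-interference at node $i$.

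For $M>N$, the relay nulls its loop channel by imposing $WH_{RR}=0$. Equivalently, $W=\sigma_R^{-1}VU_0^H$ with $V\in\mathbb C^{N\times m}$, where the $m$ columns of $U_0$ form an orthonormal basis of $\mathrm{range}(H_{RR})^\perp$. Put
$$a=\sqrt{p_A}\,U_0^Hh_{AR}/\sigma_R,\qquad b=\sqrt{p_B}\,U_0^Hh_{BR}/\sigma_R .$$
For $M<N$, nulling is done on the transmit side. Everything below then applies with $U_0=I$, with $\mathbb C^N$ replaced by $\ker H_{RR}$, and with each $h_i$ projected onto that space.

The received signal powers, the noise powers and the relay power are
$$
\begin{aligned}
&S_A=|h_A^HVb|^2,\qquad S_B=|h_B^HVa|^2,\qquad S_E=|h_E^HVa|^2+|h_E^HVb|^2,\\
&D_i=c_i+h_i^H(VV^H+Q)h_i,\qquad p=\|Va\|^2+\|Vb\|^2+\mathrm{Tr}(VV^H+Q).
\end{aligned}
$$
Let $T_E=S_E+D_E$. We call $y=(S_A,S_B,D_E,D_A,D_B,T_E)$ the *profile* of a design. For a budget $P>0$, the SSRM problem is
$$
\max_{V,\;Q\succeq0}\ \phi\triangleq\log\Big(1+\frac{S_A}{D_A}\Big)+\log\Big(1+\frac{S_B}{D_B}\Big)-\log\frac{T_E}{D_E}\quad\text{s.t. } p\le P. \tag{1}
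$$
With $X=\mathrm{vec}(V)\mathrm{vec}(V)^H$, the profile is affine and $p$ is linear in $(X,Q)$. Dropping the rank constraint gives the SDR
$$
\max_{(X,Q)\in\mathcal D}\ \phi,\qquad \mathcal D\triangleq\{X\succeq0,\ Q\succeq0,\ p\le P\}. \tag{2}
$$
Up to an invertible linear change of variables, (1) and (2) are problems (3) and (4) of [1].

A point of $\mathcal D$ is *stationary* if it maximizes over $\mathcal D$ the linearization of $\phi$ at that point. Since $\phi$ depends only on $y$, a feasible point with the same profile as a stationary point is itself stationary.

We use the following form of the rank reduction procedure of Huang and Palomar.

**Fact 1** ([8]) *Let $B_1,B_2,B_3$ be Hermitian, $B_0\succ0$ and $X\succeq0$. One can compute a vector $v$ with $v^HB_iv=\mathrm{Tr}(B_iX)$ for $i=1,2,3$ and $v^HB_0v\le\mathrm{Tr}(B_0X)$.*

Indeed, let $X=LL^H$ with $r\ge2$ independent columns. As $r^2>3$, some Hermitian $Y\ne0$ satisfies $\mathrm{Tr}(L^HB_iLY)=0$ for $i=1,2,3$. Choose its sign so that $\mathrm{Tr}(L^HB_0LY)\ge0$, which forces $\lambda_{\max}(Y)>0$. Replacing $X$ by $L(I-Y/\lambda_{\max}(Y))L^H$ lowers the rank, and we repeat.

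## 3. A RANK-ONE THEOREM FOR THE SSRM PROBLEM

We first discard the directions that play no role, as is done without AN in [4]. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto $\mathrm{span}\{h_A,h_B,h_E\}$ and $\mathrm{span}\{a,b\}$. Their ranks are $n\le3$ and $d\le2$. We ignore the trivial case $nd=0$.

**Claim 1** *Write $X=\sum_k\mathrm{vec}(V_k)\mathrm{vec}(V_k)^H$. The compression*
$$V_k\mapsto\Pi_1V_k\Pi_2,\qquad Q\mapsto\Pi_1\Big(Q+\sum_kV_k(I-\Pi_2)V_k^H\Big)\Pi_1$$
*is linear in $(X,Q)$, preserves the profile and does not increase $p$.*

To see this, note that $V_ka$ and $V_kb$ are multiplied by $\Pi_1$, while $\sum_kV_kV_k^H+Q$ is multiplied by $\Pi_1$ on both sides. The compressed problem therefore has the same attainable profiles and the same stationary profiles as (2).

Fact 1, applied with $Q$ fixed to the three equations $S_i=\gamma_iD_i$, turns any point of $\mathcal D$ into a rank-one point with the same rates. However, it may change the $D_i$, and with them the gradient of $\phi$. Fixing the whole profile takes six equations, for which the same count gives only rank two. *Can a stationary point nevertheless be made rank one without changing its profile?*

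The answer is yes. It involves the quantity
$$\Delta\triangleq\mathrm{Im}\big[(h_A^Hh_B)(h_B^Hh_E)(h_E^Hh_A)\big].$$

**Theorem 1** *Let $(X,Q)$ be the compression of any stationary point of (2).*

*(a) For all channels, there is a matrix $V$ such that $(V,Q)$ has the same profile as $(X,Q)$ and no greater power. The pair $(V,Q)$ is a KKT solution of (1). It is globally optimal for (1) if $(X,Q)$ is globally optimal for (2).*

*(b) If $a^Hb\neq0$, $\Delta\ne0$, and $h_A,h_B,h_E$ are linearly independent, then $\mathrm{rank}\,X\le1$ and $\mathrm{rank}\,Q\le1$.*

Part (a) applies to every limit point of the exact or inexact DC iterations of [1], whether or not the AN vanishes. The hypotheses of (b) hold almost surely if the channels have a joint density and at least three transmit dimensions remain after nulling. In that case one simply factors $X$.

### 3.1. Proof of Theorem 1

The key is a property of linear functions of the profile. Call
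$$\ell=t_AS_A+t_BS_B+\tau D_E-w_AD_A-w_BD_B-w_ET_E$$
*admissible* if $t_A,t_B,\tau>0$. The real numbers $w_A,w_B,w_E$ may have any signs.

**Lemma 1** *Let $(X,Q)$ maximize an admissible $\ell$ in the compressed problem, and let $\lambda\ge0$ be the multiplier of the power constraint. Then some $(V,Q)$ has the same profile and no greater power. If $a^Hb\ne0$, $\Delta\neq0$ and $\lambda>0$, then $\mathrm{rank}\,X\le1$.*

*Proof.* We take $V\in\mathbb C^{n\times d}$, so that $h_A,h_B,h_E$ span $\mathbb C^n$.

Suppose first that $a^Hb=0$. Choose the coordinate axes of $\mathbb C^d$ along the nonzero vectors among $a,b$. Then $y$ depends on $X$ only through the numbers $h_i^HX_{jj}h_i$, where the $X_{jj}$ are the $n\times n$ diagonal blocks. The power depends on $X$ only through the $\mathrm{Tr}X_{jj}$ and increases with them. Fact 1, applied to each block, supplies the columns of $V$.

Now let $a^Hb\ne0$. The phase of $b$ is immaterial, so we make $a^Hb$ real. We can then choose an orthonormal basis in which $a,b$ are real and
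$$aa^T+bb^T=\mathrm{Diag}(\kappa_1,\dots,\kappa_d),\qquad\kappa_j>0 .$$
In this basis,
$$a_jb_j\ne0\ \text{ for all } j,\qquad \kappa_1\ne\kappa_2\ \text{ if } d=2. \tag{3}$$
This is clear for $d=1$. For $d=2$, the matrix $\mathrm{Diag}(\kappa)^{-1/2}[a\ b]$ is orthogonal. Hence $a_1b_1/\kappa_1=-a_2b_2/\kappa_2$, and $0\neq a^Tb=(\kappa_1-\kappa_2)a_1b_1/\kappa_1$.

Put $\kappa_0=0$. For $j=0,\dots,d$, define $\mu_j=\lambda(1+\kappa_j)$, $\nu_j=w_E(1+\kappa_j)-\tau$ and
$$G_j=\mu_jI+\nu_jh_Eh_E^H+w_Ah_Ah_A^H+w_Bh_Bh_B^H .$$
Let $G=\mathrm{Diag}(G_1,\dots,G_d)$, $f_A=b\otimes h_A$ and $f_B=a\otimes h_B$. Expanding in the columns of $V$ gives
$$\lambda p-\ell=\text{const}+\mathrm{Tr}(ZX)+\mathrm{Tr}(G_0Q),\qquad Z\triangleq G-t_Af_Af_A^H-t_Bf_Bf_B^H .$$
Since $\mathcal D$ is strictly feasible, optimality implies
$$Z\succeq0,\quad G_0\succeq0,\quad ZX=0,\quad G_0Q=0,\quad\lambda(p-P)=0. \tag{4}$$

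*Step 1: $G\succ0$.* For $j\ge1$, the $j$th diagonal block of $Z\succeq0$ gives
$$G_j\succeq t_Ab_j^2h_Ah_A^H+t_Ba_j^2h_Bh_B^H .$$
If $z^HG_jz=0$, then $z\perp h_A,h_B$ by (3). For such $z$,
$$0=z^HG_jz=(1+\kappa_j)\,z^HG_0z+\kappa_j\tau|h_E^Hz|^2 .$$
Both terms are nonnegative. Thus $z\perp h_E$ as well, and $z=0$.

*Step 2: a necessary condition for rank two.* By (4),
$$\mathrm{range}\,X\subseteq\ker Z\subseteq\mathrm{span}\{G^{-1}f_A,\,G^{-1}f_B\}.$$
If $\mathrm{rank}\,X\le1$ we are done, so assume that it is two. The three spaces then coincide, and $f_A,f_B$ are independent. The coefficient of $f_B$ in the equation $ZG^{-1}f_A=0$ must vanish:
$$f_B^HG^{-1}f_A=\sum_{j=1}^da_jb_j\,h_B^HG_j^{-1}h_A=0. \tag{5}$$

*Step 3: (5) is impossible if $\lambda>0$ and $\Delta\ne0$.* Here $n\ge2$, since $\Delta=0$ when $n=1$. For any $n\times n$ matrix $C$,
$$h_B^H\,\mathrm{adj}(C)\,h_A=-\det\begin{bmatrix}C&h_A\\h_B^H&0\end{bmatrix}.$$
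By column and row operations, this number is unchanged when multiples of $h_Ah_A^H$ and $h_Bh_B^H$ are added to $C$. Moreover,
$$\mathrm{adj}(\mu I+\nu hh^H)=\mu^{n-2}\big[(\mu+\nu\|h\|^2)I-\nu hh^H\big].$$
Consequently $h_B^HG_j^{-1}h_A=\pi_j(g_0+r_jg_1)$, where
$$
\begin{aligned}
&g_0=h_B^Hh_A, && g_1=\|h_E\|^2g_0-(h_B^Hh_E)(h_E^Hh_A),\\
&\pi_j=\frac{\mu_j^{n-1}}{\det G_j}>0, && r_j=\frac{\nu_j}{\mu_j}=\frac{w_E}{\lambda}-\frac{\tau}{\lambda(1+\kappa_j)} .
\end{aligned}
$$
Since $\mathrm{Im}(\bar g_0g_1)=-\Delta\ne0$, the numbers $g_0,g_1$ are linearly independent over $\mathbb R$. Thus (5) splits into two real equations,
$$\sum_ja_jb_j\pi_j=0,\qquad\sum_ja_jb_j\pi_jr_j=0 .$$
For $d=1$, the first contradicts (3). For $d=2$, together they give $r_1=r_2$. As $\tau>0$, this means $\kappa_1=\kappa_2$, which again contradicts (3). The last assertion of the lemma follows.

*Step 4: the cases $\Delta=0$ and $\lambda=0$.* We find coordinates on $\mathbb C^n$ in which $Z$ and the six quadratic forms of the profile all have real matrices. The phases of the $h_i$ may be chosen freely.

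- If $\Delta=0$, suitable phases make the Gram matrix of $h_A,h_B,h_E$ real. The three vectors are then real in some orthonormal basis.
- If $\lambda=0$, then $Z$ does not involve $p$, so the coordinates need not be orthonormal. Take $n$ independent functionals $z\mapsto h_i^Hz$ as coordinates. For $n=3$ nothing more is needed. For $n=2$, rotate the phases of the two coordinates so that the third functional is real. For $n=1$, rotate the phases of the other two functionals.

In these coordinates, the two-dimensional space $\ker Z=\mathrm{range}\,X$ is closed under conjugation. Hence $\mathrm{Re}\,X=\xi\xi^T+\eta\eta^T$ for a real basis $\xi,\eta$ of that space, and
$$X=[\xi\ \eta]\begin{bmatrix}1&-\mathrm is\\ \mathrm is&1\end{bmatrix}[\xi\ \eta]^T\quad\text{for some } s\in[-1,1].$$
So $X$ is a convex combination of $v_+v_+^H$ and $v_-v_-^H$, where $v_\pm=\xi\pm\mathrm i\eta$. (Merging two real vectors into one complex vector is a familiar device.) Both matrices have real part $\mathrm{Re}\,X$, so both give the same profile as $X$. By linearity, one of them uses no more power than $X$. ∎

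*Proof of Theorem 1.* (a) Up to a constant, the linearization of $\phi$ is the function $\ell$ with
$$t_i=\frac1{S_i+D_i},\quad w_i=\frac{t_iS_i}{D_i}\quad(i=A,B),\qquad\tau=\frac1{D_E},\qquad w_E=\frac1{T_E}.$$
It is admissible, so Lemma 1 provides $V$. With $v=\mathrm{vec}(V)$, the point $(vv^H,Q)$ has a stationary profile and is therefore stationary for (2), also in the uncompressed space. Its optimality conditions have the form (4). Since $Zvv^H=0$ gives $Zv=0$, they contain the KKT conditions of (1). The global statement holds because (2) relaxes (1) and $\phi$ is unchanged.

(b) Cauchy–Schwarz gives $S_A\le\|b\|^2(D_A-c_A)$, so $w_A<t_A\|b\|^2$. Choose $z\perp h_B,h_E$ with $h_A^Hz=1$, and let $u=b\otimes z/\|b\|$ in the basis of (3). If $\lambda=0$, then $u^HZu=w_A-t_A\|b\|^2<0$, contrary to (4). Hence $\lambda>0$, and Lemma 1 gives $\mathrm{rank}\,X\le1$. Since $w_A,w_B\ge0$, the matrix $G_0$ is positive definite on $h_E^\perp$. Its kernel, which contains the range of $Q$, thus has dimension at most one. ∎

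**Remark 1** The rank-two bound of [2, Theorem 1] can also be lowered to one in its own model, direct links included. Because the receive filter is fixed there, the objective depends on the lifted beamformer only through the three numbers $h_i^HXh_i$; see [2, Eq. (14)]. Fact 1 with $Q$ held fixed preserves these numbers without raising the power, and so preserves stationarity. This shortcut is not available for the unrestricted AF matrix in (1).

### 3.2. Tightness Beyond Stationary Points

Lemma 1 allows the $w_i$ to have any signs. A penalty argument exploits this to reach every feasible point.

**Theorem 2** *For all channels and every $(\bar X,\bar Q)\in\mathcal D$, some design $(V,Q)$ with $Q\succeq0$ satisfies*
$$S_A\ge\bar S_A,\quad S_B\ge\bar S_B,\quad D_E\ge\bar D_E,\quad D_A=\bar D_A,\quad D_B=\bar D_B,\quad T_E=\bar T_E,\quad p\le\bar p .$$

*Proof.* We may assume $\bar p>0$, take $P=\bar p$, and work in the compressed problem. Define
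$$J(y)=\sum_{i=1}^3\max\{\bar y_i-y_i,0\}^2+\sum_{i=4}^6(y_i-\bar y_i)^2 .$$
For $k=1,2,\dots$, maximize the continuously differentiable function $y_1+y_2+y_3-kJ(y)$ over $\mathcal D$. A maximizer also maximizes the linearization taken there. In that linearization $S_A,S_B,D_E$ have coefficients at least one, so it is admissible. By Lemma 1, the optimal profile $y^k$ is attained by a feasible design $(V_k,Q_k)$.

Comparison with $\bar y$ shows that $kJ(y^k)$ is bounded. The designs lie in a compact set, and any limit point has $J=0$. ∎

Hence the SDR is tight for every objective and set of constraints on $(y,p)$ that is not harmed by raising $S_A,S_B,D_E$ or lowering $p$. Examples are weighted secrecy rates, individual rate guarantees, and an energy-harvesting requirement $T_E\ge E_0$ at Eve.

## 4. A GLOBAL APPROACH TO THE SSRM PROBLEM

A stationary solution can be arbitrarily far from optimal, as Example 1 will show. To obtain a global guarantee, we place a grid on the few nonconcave directions of $\phi$. This idea goes back at least to Vavasis [9], and [5] describes a one-dimensional version for the network without Eve.

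Let $\alpha=(S_A+D_A,\,S_B+D_B,\,D_E)$ and $\beta=(D_A,D_B,T_E)$, both indexed by $A,B,E$. For positive weights $\omega$, the arithmetic–geometric mean inequality gives
$$\phi_\omega\triangleq\sum_i\log(\omega_i\alpha_i)-3\log\Big(\frac13\sum_i\omega_i\beta_i\Big)\le\phi .$$
Let $\alpha_i^0,\beta_i^0$ be the linear parts of $\alpha_i,\beta_i$. The Charnes–Cooper substitution [10], $x=t(X,Q)$, turns the maximization of $\phi_\omega$ over $\mathcal D$ into the convex program
$$
\max_{x\succeq0,\;t}\ \sum_i\log\big(\omega_i[c_it+\alpha^0_i(x)]\big)\quad\text{s.t. }\sum_i\omega_i[c_it+\beta_i^0(x)]=3,\quad p(x)\le tP. \tag{6}
$$
The constraints force $t>0$. By Claim 1, the two matrix variables have orders at most six and three.

**Algorithm 1** A grid method for problem (1)

1. Set $\delta=\sqrt{2\epsilon}$ and $\Lambda=\max_i\log(1+P\|h_i\|^2/c_i)$.
2. For all integers $|k_A|,|k_B|\le\lceil\Lambda/\delta\rceil$, solve (6) to accuracy $\epsilon/4$ with $\omega=(e^{k_A\delta}/c_A,\ e^{k_B\delta}/c_B,\ 1/c_E)$.
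3. Keep the point $x/t$ with the largest $\phi$, and reduce it to rank one by Fact 1, preserving the three ratios $S_i/D_i$.

**Theorem 3** *(a) For all channels and $\epsilon>0$, Algorithm 1 returns a design within $\epsilon$ nats of the global optimum of (1). It solves $O(1+\Lambda^2/\epsilon)$ convex programs, whose sizes are bounded independently of $M$ and $N$.*

*(b) Suppose that the real and imaginary parts of the channels, and $p_A,p_B,\sigma_R^2,c_i,P$, are rational. Then an exact global maximizer $(W,Q)$, with algebraic entries, can be computed in time polynomial in the input length.*

*Proof.* (a) At a global maximizer of (2), put $s_i=\log(\omega_i\beta_i)$. Since $0\le\log(\beta_i/c_i)\le\Lambda$, some grid point has $|s_A-s_E|\le\delta/2$ and $|s_B-s_E|\le\delta/2$. Hoeffding's lemma states that $\log\mathbb Ee^s-\mathbb Es\le\delta^2/8$ for a random variable confined to an interval of length $\delta$. Applied to the uniform distribution on $s_A,s_B,s_E$, it gives
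$$\phi-\phi_\omega\le3\delta^2/8=3\epsilon/4$$
at the maximizer. The point computed for this $\omega$ is therefore $\epsilon$-optimal for $\phi$. Step 3 loses nothing.

(b) After nulling, let the columns of $H$ be a maximal independent subset of $h_A,h_B,h_E$. Let those of $F$ be a maximal independent subset of $U_0U_0^Hh_{AR}$ and $U_0U_0^Hh_{BR}$. The nulling projectors are rational, so Gaussian elimination finds $H$ and $F$. By Claim 1, some optimum has the form
$$W=H\Xi F^H,\qquad Q=H\Theta\Theta^HH^H,$$
with at most 30 real unknowns in $\Xi$ and $\Theta$.

In these unknowns $p$ is quadratic, and $e^\phi$ is a ratio of positive polynomials of degree at most six. The statement "this point is feasible and no feasible point is better" is thus a first-order formula with a bounded number of variables and polynomials, all of bounded degree. For such formulas, quantifier elimination and the computation of an algebraic sample point take time polynomial in the bit length of the coefficients [11]. ∎

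Part (b) settles the complexity of (1), but its constants are far too large for practical use.

## 5. A ROUNDING APPROACH FOR MULTIPLE EAVESDROPPERS

Now allow any number of noncolluding eavesdroppers, with channel matrices $H_l$ and noise variances $\sigma_l^2>0$, still without direct links. The matrices $K=VV^H+Q$ and $\Sigma=V(aa^H+bb^H)V^H$ are linear in $(X,Q)$. In both the original and the relaxed problem, we replace Eve's rate by
$$\max_l\ \log\det\big(I+(\sigma_l^2I+H_l^HKH_l)^{-1}H_l^H\Sigma H_l\big).$$
We allow any constraint on the transmit covariance $K+\Sigma$ that remains satisfied when this matrix decreases in the semidefinite order. Total, per-antenna and interference power limits are of this kind.

**Theorem 4** *In this setting, let $a,b\ne0$ and $\rho=|a^Hb|/(\|a\|\|b\|)$. Every feasible point of the SDR can be rounded in closed form to a feasible design whose sum secrecy rate is lower by at most $2\log(1+\rho)$ nats, hence by at most two bits. The rounding does not use the eavesdroppers' channels.*

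Moving discarded covariance into the AN is a standard step; see, e.g., [12]. The difficulty here is that one AF matrix must serve two nonorthogonal sources.

*Proof.* Let $\hat a,\hat b$ be the normalized vectors, with phases chosen so that $\hat a^H\hat b=\rho$. Write $X=\sum_{k=1}^r\mathrm{vec}(V_k)\mathrm{vec}(V_k)^H$ and $L=[V_1\cdots V_r]$. There are unit vectors $\xi_0,\eta_0\in\mathbb C^r$ with $\chi=\xi_0^H\eta_0\ge0$ such that, for all $z\in\mathbb C^r$,
$$|h_B^HL(z\otimes a)|^2=S_B|\xi_0^Hz|^2,\qquad|h_A^HL(z\otimes b)|^2=S_A|\eta_0^Hz|^2 .$$
With $\zeta=(1+\rho)(1+\rho\chi)$, set
$$\xi=(\xi_0+\rho\eta_0)/\sqrt\zeta,\qquad\eta=(\eta_0+\rho\xi_0)/\sqrt\zeta .$$
Direct expansion gives
$$1-\|\xi\|^2=1-\|\eta\|^2=\rho(1-\xi^H\eta)=\rho(1-\rho)(1-\chi)/\zeta\ge0 .$$
Thus the Gram matrix of $(\hat a,\hat b)$ exceeds that of $(\xi\otimes\hat a,\eta\otimes\hat b)$ by a nonnegative multiple of the all-ones matrix. The map $\hat a\mapsto\xi\otimes\hat a$, $\hat b\mapsto\eta\otimes\hat b$, extended by zero on $\{a,b\}^\perp$, is therefore a well-defined linear contraction $O$. Take
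$$V'=LO,\qquad Q'=Q+L(I-OO^H)L^H\succeq0 .$$

Then $K'=K$. Since $V'a=\sum_k\xi_kV_ka$ and $V'b=\sum_k\eta_kV_kb$ with $\|\xi\|,\|\eta\|\le1$, Cauchy–Schwarz gives $\Sigma'\preceq\Sigma$. So the design is feasible, $D_A$ and $D_B$ are unchanged, and no eavesdropper's rate increases. Finally,
$$|\xi_0^H\xi|^2=|\eta_0^H\eta|^2=\frac{1+\rho\chi}{1+\rho}\ge\frac1{1+\rho},$$
so each legitimate rate drops by at most $\log(1+\rho)$. ∎

## 6. EXAMPLES AND CONCLUSIONS

Three examples mark the limits of these results. All have $m=1$.

**Example 1 (stationary points can be arbitrarily poor).** Let $N=1$, $h_A=h_B=h_E=1$, $a=b=\sqrt A$, $c_A=c_B=2$, $c_E=1$ and $P=1+2A$. At $X=0$ we have $\phi=0$ and
$$\partial\phi/\partial X=2A/(2+Q)-2A/(1+Q)<0 .$$
Every feasible $(0,Q)$, including those with $Q\ne0$, is thus a local maximizer. Yet $(X,Q)=(1,0)$ achieves $2\log(1+A/3)-\log(1+A)$, which is unbounded in $A$.

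**Example 2 (two single-antenna eavesdroppers break tightness).** Let $N=2$ and $a=b=1$, let all noise constants be one, and impose the total power budget $P=6$. For small $g>0$, put
$$k=(1+2g)(1+6g)/6,\qquad\theta=g/(k-2g),\qquad B=\begin{bmatrix}1&\theta\\\theta&1\end{bmatrix}.$$
Choose $h_A,h_B$ with Gram matrix $B^{-1}$, and give the eavesdroppers the channels $\sqrt g\,(h_A+e^{\pm2\pi\mathrm i/3}h_B)$. We express $X$ and $Q$ in the coordinates $(h_A^Hz,h_B^Hz)$, so that $p=\mathrm{Tr}(B(3X+Q))$. Let
$$f(u)=\log\frac{1+2u}{1+u},\qquad f_E(u)=\log\frac{1+3u}{1+u}.$$

We first show that AN is not used. The point $(I,0)$ is feasible, and its value tends to $2f(1)$ as $g\to0$. Since $\theta\to0$ and $f$ is increasing and strictly concave, the SDR maximizers have $X_{11},X_{22}\to1$. Deleting $Q$ then raises the legitimate sum rate by at least $C\,\mathrm{Tr}Q$, with $C>0$ independent of $g$. It raises each eavesdropper's rate by at most $2g\,\mathrm{Tr}Q$. So $Q=0$ at every maximizer when $g$ is small.

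With $Q=0$ and $u=\mathrm{Tr}X/2$, the power constraint reads $u+\theta\,\mathrm{Re}X_{12}\le1$. The larger eavesdropping rate is $f_E(Y)$, where
$$Y=g\big(2u-\mathrm{Re}X_{12}+\sqrt3\,|\mathrm{Im}X_{12}|\big)\ge Y_0(u)\triangleq2g+k(u-1).$$
Hence the objective is at most $\psi(u)=2f(u)-f_E(\max\{Y_0(u),0\})$.

The function $\psi$ increases up to $u_0=1-2g/k$. Beyond $u_0$, its derivative has the sign of
$$q(u)=(1+Y_0)(1+3Y_0)-k(1+u)(1+2u),$$
and $q(1)=0$. For small $g$ we have $k\le2/3$ and $u_0>1/4$, so
$$q'(u)=k(1+6Y_0-4u)\le k(1-4u_0)<0 .$$
Thus $\psi$ is maximized only at $u=1$. The objective attains $\psi(1)$ exactly when $X_{11}=X_{22}=1$ and $X_{12}=0$.

The unique SDR maximizer is therefore $(I,0)$, which has rank two. By compactness, the rank-one optimum is strictly smaller.

**Example 3 (the two-bit constant in Theorem 4 is best possible).** Let $h_A,h_B$ be orthonormal in $\mathbb C^2$, $a=b=\sqrt A$ and $c_A=c_B=1$, and let the eavesdropping channel be zero. Impose $K+\Sigma\preceq(1+2A)uI$. The SDR attains $2\log(1+Au/(1+u))$ at $X=uI$. A rank-one design has $\|V\|^2\le u$, so by concavity its rate is at most $2\log(1+Au/(2+u))$. Letting $A\to\infty$ and then $u\to0$, the gap tends to $\log4$.

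In summary, with one single-antenna eavesdropper, no direct links and a total power budget, the SDR of the SSRM problem is tight at every stationary point, and the problem is globally solvable in polynomial time. A second eavesdropper can create a gap, which is at most two bits. We have not determined the worst gap under a total power constraint alone, nor treated direct links together with an unrestricted AF matrix.
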